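# On the Limits of Temporal Decorrelation for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to independent the samples of a time-reversible stationary Gaussian vector process can be made by a linear transform in time. The transform maps $N$ samples to $L=N-m$ vectors, whose dependence is measured by their total correlation. For $1\ll m\ll N$, the minimax total correlation is $(\pi^4/256+o(1))\,\nu/m^3$, where $\nu$ is the energy of the second derivative of the spectral density matrix. It is attained by fading the end of the record into its beginning before taking a Fourier transform. For a generic process of memory $K$, the optimum has order $N^{1-4j}$ when $L/N$ tends to a limit between $1/(j+1)$ and $1/j$, with $j\le K/2$. It is zero for limits below $1/(\lfloor K/2\rfloor+1)$. Consequently, in dimension $p=N^a$, the fraction of samples that can be made asymptotically independent falls in steps $1,\frac12,\frac13,\dots$, with jumps at $a=3,7,11,\dots$

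## 1. Introduction

Graphical model selection for a stationary vector process is usually carried out in the frequency domain. The discrete Fourier transform (DFT) of the record is treated as a family of independent Gaussian vectors whose covariances are values of the spectral density matrix (SDM) [1, 2, 3]. This idealization is known as the Whittle model.

Hannak, Jung and Goertz [1] use a strong form of it. They assume that the autocorrelation function (ACF) is symmetric and finitely supported, extend $N+1$ samples to $2N$ by reflection, and state that the $2N$ DFT vectors are independent with the Whittle covariances. This cannot hold exactly, since the reflected record has a singular covariance matrix. It does raise a natural question. Under the same assumptions, how independent can *any* transform in time make the samples, and how many samples must be given up?

Earlier work mostly analyzes particular transforms. The DFT and the cosine transform leave a residual correlation that vanishes per sample [4, 5]. For autoregressive models, the departure from an exactly diagonalized matrix has low rank [6]. For scalar series, the Whittle model is contiguous to the true law [7], and the two are asymptotically equivalent as statistical experiments [8]. These results do not determine how small the total dependence can be made, and we know of no earlier bound that does so over all transforms.

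In this work we give matching lower and upper bounds. The lower bounds apply even to transforms designed with full knowledge of the process. The transform attaining the sharp constant is built from classical parts: power-complementary windows [9], smooth orthogonal periodization [10], and Berg's gradual exchange for weighted shifts [11]. The contribution there is its optimality. For the later steps of the staircase we construct further windows.

Section 2 formulates the problem. Section 3 states and discusses the results, and Section 4 proves them.

**Notation.** We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $\operatorname{off}A$ is $A$ with its diagonal set to zero, and $e_a$ is a standard basis vector. We regard $\mathbb R^N$ as the sequences in $\ell^2(\mathbb Z)$ supported on $\{1,\dots,N\}$. A bounded $2\pi$-periodic function $s(\theta)$ acts on $\ell^2(\mathbb Z)$ as the filter with frequency response $s$, and $\langle s\rangle$ is its mean over a period. Logarithms are natural.

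## 2. Problem Formulation

Let $x[n]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with summable ACF $R[k]=\mathrm E\{x[k]x[0]^T\}$ and SDM $S(\theta)=\sum_kR[k]e^{-\mathrm ik\theta}$. As in [1], we fix $B>1$ and assume
$$I\preceq S(\theta)\preceq BI. \tag{1}$$
The process is *reversible* if $R[-k]=R[k]$ for all $k$. We measure smoothness by
$$\nu_x=\sum_k k^4\|R[k]\|_F^2=\langle\|S''\|_F^2\rangle .$$

The process has *memory $K$* if $R[k]=0$ for $|k|>K$, and we then put $\kappa=\lfloor K/2\rfloor$. A reversible process has *full memory $K$* if, in addition, $R[0],\dots,R[K]$ are linearly independent. This is the generic case once $p(p+1)/2>K$.

A *transform* is a matrix $F=(f_1,\dots,f_L)\in\mathbb R^{N\times L}$ of rank $L$. Its outputs are
$$y_i=\sum_{n=1}^N f_i[n]\,x[n],\qquad i=1,\dots,L,$$
and its *loss* is $m=N-L$. Like the transform in [1], it treats all components alike and does not mix them. The dependence left in the outputs is their total correlation
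$$D_x(F)=\mathrm{KL}\big(P_{y_1,\dots,y_L}\,\big\|\,P_{y_1}\otimes\dots\otimes P_{y_L}\big).$$
It vanishes exactly when the outputs are independent. The normalized minimax value is
$$D^*(N,L)=\inf_F\ \sup_x\ D_x(F)/\nu_x ,$$
where $x$ ranges over reversible processes of any dimension that satisfy (1) and $0<\nu_x<\infty$.

## 3. Main Results

### 3.1 Necessary Conditions for Decorrelation

Our first result bounds the rate at which discarding samples can reduce dependence.

**Theorem 3.1.** *For every $\gamma>0$ there is a reversible process with $p=4$, satisfying (1) and with a nonconstant analytic SDM, such that*
$$\liminf\ m^3D_x(F)\ \ge\ (1-\gamma)\,\frac{\pi^4}{256}\,\nu_x$$
*for every sequence of transforms with $m\to\infty$ and $m/N\to0$.*

The cubic rate also applies to every process of full memory $K\ge2$. Further exponents appear when at least half of the samples are given up.

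**Theorem 3.2.** *Let $x$ have full memory $K\ge2$, and let $\varepsilon>0$. There are $c>0$ and $N_0$, depending only on $x$ and $\varepsilon$, such that every transform with $N\ge N_0$ satisfies the following.*

*(a) If $L\ge(1+\varepsilon)N/2$, then $D_x(F)\ge c\,(m+1)^{-3}$.*

*(b) If $j\in\{1,\dots,\kappa\}$ and $L\ge(1+\varepsilon)N/(j+1)$, then $D_x(F)\ge c\,N^{1-4j}$.*

*Moreover, for every $N$, exact independence requires $L\le(N+2\kappa)/(\kappa+1)$.*

The case $m=0$ covers the reflected DFT of [1] with its duplicate outputs removed. For these processes, neither it nor any other invertible transform gives independent vectors, even asymptotically.

### 3.2 Sufficient Conditions for Decorrelation

For $0\le m<L$, put $\omega=\pi/(2m+2)$. The *crossfade transform* consists of two steps:

- Fold the record to length $L$:
$$z[n]=\begin{cases}\sin(n\omega)\,x[n]+\cos(n\omega)\,x[n+L],&1\le n\le m,\\ x[n],&m<n\le L.\end{cases} \tag{2}$$
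- Apply the real (Hartley) form of the DFT:
$$y_i=\frac1{\sqrt L}\sum_{n=1}^L\Big(\cos\frac{2\pi in}{L}+\sin\frac{2\pi in}L\Big)z[n]. \tag{3}$$

Let $W_L$ be the zero-mean Gaussian law of $L$ vectors with covariance blocks $\sum_{k\equiv a-b\ (\mathrm{mod}\ L)}R[k]$. This is the Whittle model, written in the time domain. If $x$ is reversible, (3) maps $W_L$ to independent vectors with covariances $S(2\pi i/L)$.

**Theorem 3.3.** *For every process satisfying (1), reversible or not,*
$$\mathrm{KL}(P_z\,\|\,W_L)\le\Big(\frac{\pi^4}{256\,(m+1)^3}+\frac5{L^3}\Big)\nu_x . \tag{4}$$
*If $x$ is reversible, the same bound holds for the total correlation of the crossfade transform.*

Longer windows attain the remaining exponents.

**Theorem 3.4.** *There are transforms, independent of the process, with the following properties for all reversible processes of memory $K$ that satisfy (1).*

*(a) Fix an integer $j\ge1$ and $\varepsilon>0$. If $N\ge(j+\varepsilon)L$ and $L>2K$, one achieves*
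$$D_x(F)\le C_{j,\varepsilon}\,B^2K^{4j}\,p\,L^{1-4j}.$$

*(b) If $L\le(N+2\kappa)/(\kappa+1)-1$, one achieves $D_x(F)=0$.*

**Discussion.** Theorems 3.1 and 3.3 determine the minimax value:
$$D^*(N,N-m)=\Big(\frac{\pi^4}{256}+o(1)\Big)\frac1{m^3}\qquad(m\to\infty,\ m/N\to0).$$

By Pinsker's inequality, any graph selection scheme analyzed under the Whittle model can be run on (2). Its error probability grows by at most the square root of half the right side of (4).

For full memory $K$, the largest number of exactly independent outputs is determined to within one. For large $K$ it is about $2N/K$, twice what subsampling gives.

We now turn to high dimensions. Fix $K\ge2$ and let $N\to\infty$, with $p=p(N)$. Call a sequence of transforms *decorrelating* if $D_x(F)\to0$ uniformly over the $p$-dimensional reversible processes of memory $K$ that satisfy (1).

**Corollary 3.5.** *(a) Suppose $L\ge(1+\varepsilon)N/2$. A decorrelating sequence exists if and only if $m/p^{1/3}\to\infty$.*

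*(b) Suppose $p=\lceil N^a\rceil$ with $a>0$. The supremum of $\liminf L/N$ over decorrelating sequences is*
$$\frac1{\min\{\lfloor(a+5)/4\rfloor,\ \kappa+1\}} .$$

The converse parts already hold for white noise passed through an unknown scalar filter, which is the subclass analyzed in [1]. They concern joint independence over all $p$ components, and so do not contradict the logarithmic sample size claimed there for graph selection.

## 4. Proofs

### 4.1 Preliminaries

The total correlation is the least divergence from the output law to a product law. It is unchanged by rescaling columns of $F$ and is additive over independent subprocesses. By data processing, it does not increase when columns are deleted or when $x$ is replaced by a scalar process $u^Tx$.

For a scalar process with spectrum $s$, let $\lambda_i$ be the eigenvalues of the correlation matrix of the outputs. They sum to $L$, so $D:=D_x(F)=\frac12\sum_i(\lambda_i-1-\log\lambda_i)$. If $F$ has unit columns, the output variances are at most $\max s$. Hence, for $D\le1$,
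$$\|\operatorname{off}(F^TsF)\|_F^2\le C\,(\max s)^2D. \tag{5}$$
Here $C$ is absolute, and it may be replaced by $4+o(1)$ as $D\to0$, uniformly in $N$ and $L$.

Suppose $F$ has unit columns and $g=\|F^TF-I\|_F\le1$. The matrix $F_0=F(F^TF)^{-1/2}$ has orthonormal columns, and $\|F-F_0\|_F=\|(F^TF)^{1/2}-I\|_F\le g$. Since $\|F\|\le2$, every unitary $U$ satisfies
$$\|\operatorname{off}(F_0^TUF_0)\|_F\le\|\operatorname{off}(F^TUF)\|_F+3g. \tag{6}$$

Finally, if $\Sigma_0,\Sigma_1\succeq I$, then
$$\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_0)\big)\le\tfrac14\|\Sigma_1-\Sigma_0\|_F^2. \tag{7}$$
Indeed, put $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma_t=\Sigma_0+t\Delta$. The divergence at $\Sigma_t$ and its derivative vanish at $t=0$, and its second derivative is $\frac12\operatorname{tr}[(\Sigma_t^{-1}\Delta)^2]\le\frac12\|\Delta\|_F^2$.

### 4.2 Proof of Theorem 3.1

Repeated application of an all-pass filter moves the range of $F$ out of the observation window. A single application must therefore rotate it by a definite total angle, and only about $m$ directions are available to share that rotation. This is a subspace version of the speed limit of Mandelstam and Tamm [12].

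Let $\Theta(V,V')$ be the sum of the principal angles between two complex subspaces of the same finite dimension. We use the theorem of Qiu, Zhang and Li [13] that every symmetric gauge function of the principal angles is a unitarily invariant metric. In particular, $\Theta$ is one.

**Lemma 4.1.** *Let $\varphi$ be real-valued, analytic and $2\pi$-periodic, and let $U=e^{\mathrm i\varphi}$. For $s>0$, let $\beta(s)$ be the fraction of the period on which $|\varphi'|\le s$. Consider a sequence of transforms with orthonormal columns and $m\to\infty$, and put $\delta=\|\operatorname{off}(F^TUF)\|_F$.*

*(i) If $m/N\to0$, then $\liminf m^3\delta^2\ge\frac{\pi^4}{64}s^4\big(1-\sqrt{\beta(s)}\big)^4$.*

*(ii) If $L-m\ge\varepsilon N$ and $\sqrt{\beta(s)}<\varepsilon$, then $\liminf m^3\delta^2\ge\frac{\pi^4}{128}s^4\big(\varepsilon-\sqrt{\beta(s)}\big)^4$.*

*Proof.* Passing to a subsequence, we may assume that $m^3\delta^2$ converges to a finite limit.

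**I. The residual has nearly low rank.** Put $A=F^TUF$ and $X=(I-FF^T)UF$, so that $X^*X=I-A^*A$. Write $A=\Lambda+E$, where $\Lambda$ is the diagonal part. Both $A$ and $\Lambda$ are contractions, and $A^*A-\Lambda^*\Lambda=A^*E+E^*\Lambda$. Thus $\|\operatorname{off}(X^*X)\|_F\le2\delta$.

Let $\ell=\lceil\sqrt m\rceil$, and let $\Pi$ project onto the coordinates $1-\ell,\dots,N+\ell$. Then $\Pi X=(\Pi-FF^T)UF$ has rank at most $r:=m+2\ell$. If $u_k$ are the Fourier coefficients of $U$, then
$$\|(I-\Pi)X\|_1\le\tau:=\sum_{|k|>\ell}|k|\,|u_k| ,$$
because a shift by $k$ moves at most $|k|$ coordinates out of the window. By analyticity, $\tau$ decays faster than any power of $m$.

Therefore $H=X^*\Pi X$ is positive semidefinite, has rank at most $r$, and satisfies $\|\operatorname{off}H\|_F\le\eta:=2\delta+\tau^2$.

**II. Removing exceptional columns.** In case (i), put $q=r\lceil\min\{\sqrt m,\sqrt{N/m}\}\rceil$. In case (ii), put $q=r+1$. In both cases $q\delta^2\to0$, and eventually $r<q<L$.

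Order the diagonal entries of $H$ as $h_1\ge h_2\ge\cdots$. The diagonal part of $H$ is within $\eta$ of a matrix of rank at most $r$, so the Eckart–Young theorem gives $\sum_{i>r}h_i^2\le\eta^2$.

Split $F=(F_2,F_1)$, where $F_2$ holds the first $q$ columns. Let $X_1$ and $H_1$ be the columns of $X$ and the principal submatrix of $H$ corresponding to $F_1$. Then $\|H_1\|_F^2\le2\eta^2$, and hence $\operatorname{tr}H_1\le\sqrt{2r}\,\eta$. Also $h_i\le\eta/\sqrt{q-r}$ for $i>q$. Bounding $\sum_{i>q}h_i^2$ by $h_{q+1}\operatorname{tr}H_1$, we obtain
$$\|H_1\|_F^2\le(1+\zeta)\eta^2,\qquad \zeta=\min\big\{1,\sqrt{2r/(q-r)}\big\}.$$

Let $V$ be the complex span of the columns of $F_1$. The sines of the principal angles between $V$ and $UV$ are the singular values of
$$Y=(I-F_1F_1^T)UF_1=\Pi X_1+(I-\Pi)X_1+F_2F_2^TUF_1 .$$
By Hölder's inequality, $\|\Pi X_1\|_1\le r^{3/4}\|H_1\|_F^{1/2}$. The other two terms have trace norms at most $\tau$ and $\sqrt q\,\delta$. Moreover $\|Y\|\to0$, so each angle is $1+o(1)$ times its sine, uniformly. Since $r^3\eta^2=4m^3\delta^2+o(1)$, it follows that
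$$\Theta(V,UV)\le\big(4(1+\zeta)\,m^3\delta^2\big)^{1/4}+o(1). \tag{8}$$

**III. The total angle is bounded below.** Let $t=\lceil N/s\rceil$, and write $U^t=\sum_ku_k^{(t)}e^{\mathrm ik\theta}$. The numbers $|u^{(t)}_k|^2$ sum to one, and for each real $\xi$,
$$\sum_k|u_k^{(t)}|^2e^{\mathrm i\xi k/t}=\big\langle e^{\mathrm it(\varphi(\cdot+\xi/t)-\varphi)}\big\rangle\longrightarrow\langle e^{\mathrm i\xi\varphi'}\rangle .$$
Under these weights, $k/t$ thus converges in distribution to $\varphi'(\theta)$ with $\theta$ uniform. Hence $\sum_{|k|<N}|u_k^{(t)}|^2\le\beta(s)+o(1)$, and
$$\|F_1^TU^tF_1\|_1\le\sqrt N\,\|F_1^TU^tF_1\|_F\le N\big(\sqrt{\beta(s)}+o(1)\big).$$

The left side is the sum of the cosines of the angles between $V$ and $U^tV$. Each such angle $\alpha$ satisfies $\alpha\ge\frac\pi2(1-\cos\alpha)$. The triangle inequality now gives
$$\Theta(V,UV)\ge\frac{\Theta(V,U^tV)}t\ge\frac{\pi s}2\Big(\frac{L-q}N-\sqrt{\beta(s)}\Big)-o(1). \tag{9}$$

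In case (i), $\zeta\to0$ and $(L-q)/N\to1$. In case (ii), $\zeta\le1$ and $(L-q)/N\ge\varepsilon-o(1)$. Comparing (8) with (9) proves both claims. ∎

To prove the theorem, fix $0<a<\min\{1,(B-1)/2\}$. The Fejér means of $|\theta|$ on $[-\pi,\pi]$ are even trigonometric polynomials. Their derivatives are bounded by one and converge to $\pm1$ almost everywhere. Choose such a mean $\varphi_0$ with $|\varphi_0'|>1-a$ outside a fraction $a^2$ of the period.

Put $\varphi=h\varphi_0$ and $U=e^{\mathrm i\varphi}$, with the constant $h$ so large that
$$\langle|U''|^2\rangle=h^4\langle(\varphi_0')^4\rangle+h^2\langle(\varphi_0'')^2\rangle\le(1+a)h^4 .$$
Let $x$ have four independent components with spectra $1+a\pm a\cos\varphi$ and $1+a\pm a\sin\varphi$. It is reversible, satisfies (1), and has $\nu_x=2a^2\langle|U''|^2\rangle$.

We may assume that $F$ has unit columns and that $m^3D_x(F)$ is bounded. Put $g=\|F^TF-I\|_F$ and $d=\|\operatorname{off}(F^TUF)\|_F$. Summing (5) over the four components and using the parallelogram law gives
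$$4g^2+2a^2d^2\le(4+o(1))(1+2a)^2D_x(F).$$
In particular, $g\to0$. Let $\delta$ be the quantity in Lemma 4.1 for the orthonormalized transform $F_0$. By (6) and Cauchy–Schwarz,
$$2a^2\delta^2\le2a^2(d+3g)^2\le(1+5a^2)(2a^2d^2+4g^2).$$
Lemma 4.1(i), with $s=(1-a)h$ and $\beta(s)\le a^2$, yields
$$\liminf\frac{m^3D_x(F)}{\nu_x}\ge\frac{\pi^4}{256}\cdot\frac{(1-a)^8}{(1+a)(1+2a)^2(1+5a^2)} .$$
Taking $a$ small completes the proof. ∎

### 4.3 Proof of Theorem 3.2

Assume that $F$ has unit columns and that $D:=D_x(F)\le1$. Since $R[0],\dots,R[K]$ are linearly independent, every real cosine polynomial $s$ of degree at most $K$ equals $\operatorname{tr}(MS)$ for some real symmetric $M$. Diagonalizing $M$ writes $s$ as a linear combination of spectra of scalar processes $u^Tx$. By data processing and (5),
$$\|\operatorname{off}(F^TsF)\|_F^2\le C_{x,s}\,D. \tag{10}$$

**I. Part (a).** If the claim fails, there is a sequence of admissible transforms with $N\to\infty$ and $(m+1)^3D\to0$. We may assume $m\to\infty$. Otherwise, pass to a subsequence with constant $m$ and delete a sufficiently slowly growing number of columns.

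By the Fejér–Riesz theorem, $1+\cos^2\theta=|b(\theta)|^2$ for a real filter $b$ of length three. For $\varphi=2\arctan(\cos\theta)$ and $U=e^{\mathrm i\varphi}$ we have
$$|b|^2U=1-\cos^2\theta+2\mathrm i\cos\theta .$$
The columns of $bF$ are supported on $N+2$ consecutive coordinates and have norms in $[1,\sqrt2]$. Normalize them, and then orthonormalize. By (10) and (6), the resulting transform has $\delta^2\le CD$, and its loss is $m+2$.

Since $\varphi'$ has finitely many zeros in a period, $\beta(s)\to0$ as $s\to0$. Also $L-m\ge\varepsilon N$. Lemma 4.1(ii), applied with $\varepsilon/2$, therefore contradicts $m^3D\to0$.

**II. Exact independence.** Let $Z$ be the shift and $J=Z+Z^{-1}=2\cos\theta$. For $j\le\kappa$, let $G$ be the Gram matrix of the $(j+1)L$ vectors $J^af_i$, $0\le a\le j$. They are supported on $N+2j$ coordinates, so $\operatorname{rank}G\le N+2j$. Let $G_i$ be the diagonal block belonging to $f_i$. It is nonsingular, because each application of $J$ extends the support. Since $2j\le K$, (10) gives
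$$\Big\|G-\bigoplus_iG_i\Big\|_F^2\le CD. \tag{11}$$
If $D=0$, then $G$ is nonsingular. Taking $j=\kappa$ gives $(\kappa+1)L\le N+2\kappa$. This bound parallels the one for sequences with a zero correlation zone [14].

**III. Part (b).** By (11) and Eckart–Young, the squares of the smallest $(j+1)L-N-2j\ge\varepsilon N-2j$ eigenvalues of $\bigoplus_iG_i$ sum to at most $CD$. It therefore suffices to show that
$$\lambda_{\min}(G_i)\ge cN^{-2j}\quad\text{for all but }\frac{\varepsilon N}{2(j+1)}\text{ indices }i. \tag{12}$$

Let $f$ be supported on $n$ consecutive coordinates. For every complex $z$ we have $\|(Z-z)f\|\ge\|f\|/n$. This follows by inverting a bidiagonal $n\times n$ submatrix with a finite geometric series, in $z$ if $|z|\le1$ and in $1/z$ otherwise.

For complex $t=z+1/z$ we have $J-t=Z^{-1}(Z-z)(Z-1/z)$. Hence
$$|t^2-4|^{1/2}\|f\|\le\|(Z-z)f\|+\|(Z-1/z)f\|\le2(n+1)\|(J-t)f\|. \tag{13}$$

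For $0<\eta\le1$, let $\chi$ be the indicator of $\{4\sin^2\theta<2\eta\}$. By (10), $\|F\|$ is bounded, so
$$\sum_if_i^T\chi f_i\le\|F\|^2N\langle\chi\rangle\le CN\langle\chi\rangle .$$
Choose $\eta$ so small that at most $\varepsilon N/(2j+2)$ indices have $f_i^T\chi f_i>\frac12$. Fix any other index $i$ and a polynomial $P(t)=c_0\prod_a(t-t_a)$ of degree at most $j$.

First apply to $f_i$ the factors $J-t_a$ with $|t_a^2-4|<\eta$. Each has modulus at least $\eta/5$ on $\{\chi=0\}$, and this set carries at least half the energy of $f_i$. These roots also satisfy $|t_a|\le\sqrt5$. By (13), each remaining factor multiplies the norm by at least $c(1+|t_a|)/N$. Thus
$$\|P(J)f_i\|\ge cN^{-j}|c_0|\prod_a(1+|t_a|).$$
The quantity $|c_0|\prod_a(1+|t_a|)$ dominates the Euclidean norm of the coefficient vector of $P$. This proves (12). ∎

### 4.4 Proof of Theorem 3.3

For a window $w$ supported on $\{1,\dots,N\}$, consider the folded record $z[b]=\sum_lw[b+lL]\,x[b+lL]$. Put $v_b=(w[b+lL])_{l\in\mathbb Z}$ for $b\in\mathbb Z$. Expanding the covariance gives
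$$\mathrm E\{z[a]z[b]^T\}=\sum_{k\equiv a-b\ (\mathrm{mod}\ L)}(v_{b+k}\cdot v_b)\,R[k]. \tag{14}$$
If all $v_b$ are unit vectors, the folding matrix has orthonormal columns, so this covariance is $\succeq I$.

For the window in (2), the $v_b$ are nonnegative unit vectors. The step $\|v_{b+1}-v_b\|$ is at most $\omega$ for $m+1$ residues $b$ modulo $L$, and it is zero for the others. Put
$$d_k(b)=1-v_{b+k}\cdot v_b=\tfrac12\|v_{b+k}-v_b\|^2\in[0,1].$$
Minkowski's inequality in $\ell^4$ gives
$$\sum_{b=1}^Ld_k(b)^2\le\tfrac14k^4(m+1)\omega^4=\frac{\pi^4k^4}{64(m+1)^3}. \tag{15}$$

Order a residue class modulo $L$ by increasing modulus as $k_0,k_1,\dots$, so that $|k_l|\ge lL/2$. Use (15) for $k_0$, omitting this term if $k_0=0$, and use $d_k\le1$ for the rest. This gives
$$\sum_{l:\,k_l\ne0}\ \sum_{b=1}^L\frac{d_{k_l}(b)^2}{k_l^4}\le\frac{\pi^4}{64(m+1)^3}+\frac{16}{L^3}\sum_{l\ge1}l^{-4}\le\frac{\pi^4}{64(m+1)^3}+\frac{18}{L^3}. \tag{16}$$

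The covariance blocks of $W_L$ and $P_z$ differ by $\sum_{k\equiv a-b}d_k(b)R[k]$, and $d_0=0$. By Cauchy–Schwarz within each residue class, the squared Frobenius distance between the two covariances is at most $\nu_x$ times the right side of (16). Now (7) proves (4).

For reversible $x$, the orthogonal map (3) turns $W_L$ into a product law. This gives the bound on the total correlation. ∎

### 4.5 Proof of Theorem 3.4

For part (a), we need a window for which $v_{b+k}\cdot v_b$ hardly depends on $b$. We obtain it as the impulse response of a lossless system with a nilpotent state matrix, a description borrowed from filter bank theory [15].

**Lemma 4.2.** *For every integer $j\ge1$ and $\varepsilon>0$ there are a continuous real function $w_0$, vanishing outside $(0,j+\varepsilon)$, and a real characteristic function $\psi$ such that, for all $s,t\in\mathbb R$,*
$$\Big|\sum_{n\in\mathbb Z}w_0(s+n)w_0(t+n)-\psi(s-t)\Big|\le C_{j,\varepsilon}|s-t|^{2j}.$$

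*Proof.* **I. The system.** Let $\Omega$ be a real skew-symmetric $j\times j$ matrix, and let $T=e_je_{j+1}^T-e_{j+1}e_j^T$ act on $\mathbb R^{j+1}$. For real $\alpha$ and $\sigma$, define $A\in\mathbb R^{j\times j}$ and $u\in\mathbb R^j$ by
$$(A\ \ u)=e^{(1-\sigma)\Omega}\,(I_j\ \ 0)\,\exp\big(\sigma(\Omega\oplus0)+\alpha T\big).$$
The rows are orthonormal, so $AA^T+uu^T=I$. We claim that for all small $\sigma>0$ one can choose $\Omega$ and $\alpha$ with $A^j=0$.

Define $Q$ by $Qe_a=e_{a+1}$ for $a<j$ and $Qe_j=(-1)^{j-1}e_1$. This orthogonal matrix does not have the eigenvalue $-1$. Hence orthogonal matrices near $Q$ have a smooth real skew-symmetric logarithm, and we may use $e^\Omega$ as the parameter.

At $\sigma=0$ we have $A=e^\Omega\operatorname{diag}(1,\dots,1,\cos\alpha)$. For $e^\Omega=Q$ and $\alpha=\pi/2$, this is the nilpotent shift $A_0$. Its first variations are
$$\dot A=\Xi A_0\pm\dot\alpha\,e_1e_j^T,$$
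where $\Xi$ is an arbitrary skew-symmetric matrix. The resulting variation of $\operatorname{tr}A^l$ is $l\sum_a\Xi_{a,a+l}$ for $1\le l<j$, and it is $\pm j\dot\alpha$ for $l=j$.

These $j$ linear forms are independent. By the implicit function theorem, the equations $\operatorname{tr}A=\dots=\operatorname{tr}A^j=0$ remain solvable for small $\sigma$. They imply $A^j=0$, which proves the claim. Fix a solution with $0<\sigma<\min\{\varepsilon,1\}$.

**II. The impulse response.** Define a continuous function $\xi:\mathbb R\to\mathbb R^j$ with $\xi(t)=0$ for $t\le0$ as follows.

- On $[n,n+\sigma]$, append an auxiliary coordinate. It starts at $1$ if $n=0$ and at $0$ otherwise. Let the extended vector evolve under the generator $(\Omega\oplus0)+(\alpha/\sigma)T$.
- On $[n+\sigma,n+1]$, let $\xi'=\Omega\xi$.

Then $\xi(n)=A^{n-1}u$ for $n\ge1$. Since $\xi(j+1)=0$, the function $\xi$ vanishes on $[j+\sigma,\infty)$. By telescoping,
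$$\sum_n\xi(n)\xi(n)^T=\sum_{l\ge0}A^l(I-AA^T)(A^T)^l=I_j .$$
The outer products of the extended initial vectors therefore sum to $I_{j+1}$. All integer translates undergo the same orthogonal evolution, which preserves these sums.

Let $\Phi(t)$ be the matrix with columns $\xi(t+n)$, $n\in\mathbb Z$. Let the row vector $\rho(t)$ consist of $\alpha/\sigma$ times the corresponding auxiliary coordinates when they are present, and put $\rho(t)=0$ otherwise. We have shown that $\Phi\Phi^T=I$ and that, almost everywhere,
$$\Phi'=\Omega\Phi+e_j\rho,\qquad \Phi\rho^T=0,\qquad\|\rho\|\le|\alpha|/\sigma .$$

**III. The window.** Choose a unit vector $c\in\mathbb R^j$ orthogonal to $\Omega^le_j$ for $0\le l\le j-2$. Then $|c^Te^{h\Omega}e_j|\le C|h|^{j-1}$ for all $h$. Put
$$w_0=c^T\xi,\qquad v=c^T\Phi,\qquad\psi(h)=c^Te^{h\Omega}c .$$
By the spectral theorem, $\psi$ is a real characteristic function. Variation of constants gives
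$$v(s)=c^Te^{(s-t)\Omega}\Phi(t)+\int_t^s\big(c^Te^{(s-r)\Omega}e_j\big)\rho(r)\,dr. \tag{17}$$

Taking the inner product with $\rho(t)$ shows that $|v(s)\cdot\rho(t)|\le C|s-t|^j$. Taking instead the inner product of (17) with $v(t)$, and using this bound, gives
$$|v(s)\cdot v(t)-\psi(s-t)|\le C\,\Big|\int_t^s|s-r|^{j-1}|r-t|^j\,dr\Big|\le C|s-t|^{2j}.$$
This is the claimed estimate. ∎

**Part (a).** Fold the record with the window $w[n]=w_0(n/L)$, which is supported in $\{1,\dots,N\}$, and apply (3). In (14), the $v_b=v(b/L)$ are unit vectors, and
$$|v_{b+k}\cdot v_b-\psi(k/L)|\le C(K/L)^{2j}\qquad(|k|\le K).$$

Compare (14) with the block circulant covariance having blocks $\sum_{k\equiv a-b}\psi(k/L)R[k]$. Since $\psi$ is even, (3) turns the corresponding law into a product law. Its factors have covariances $\succeq I$, because multiplying the ACF by a characteristic function averages translates of the SDM.

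As $L>2K$, each block involves at most one lag with $R[k]\ne0$. The squared Frobenius distance between the two covariances is therefore at most
$$CL(K/L)^{4j}\sum_k\|R[k]\|_F^2\le CB^2K^{4j}pL^{1-4j}.$$
Now (7) proves (a).

**Part (b).** Let $J_0$ be the restriction of $J=Z+Z^{-1}$ to the $M=N+2\kappa$ coordinates $1-\kappa,\dots,N+\kappa$. It has an orthonormal basis of sine eigenvectors, each symmetric or antisymmetric about the midpoint. Form disjoint groups of $\kappa+1$ eigenvectors of equal parity. One obtains at least $\lfloor M/(\kappa+1)\rfloor-1\ge L$ groups.

The span of each group contains a nonzero vector $f_i$ whose first $\kappa$ entries vanish. By parity, its last $\kappa$ entries vanish too, so $f_i\in\mathbb R^N$. Hence $J^af_i=J_0^af_i$ for $a\le\kappa$, and therefore
$$f_i^TJ^lf_{i'}=f_i^TJ_0^lf_{i'}=0\qquad(i\ne i',\ 0\le l\le2\kappa+1).$$
Every entry of $S$ is a polynomial in $J$ of degree at most $K\le2\kappa+1$. The outputs are thus uncorrelated, and hence independent. ∎

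### 4.6 Proof of Corollary 3.5

The process with $K+1$ independent components and spectra
$$1\qquad\text{and}\qquad1+\tfrac{B-1}2(1+\cos k\theta),\quad k=1,\dots,K,$$
satisfies (1) and has full memory $K$. For any $F$, one component carries at least a fraction $1/(K+1)$ of its total correlation. Take $p$ independent copies of that component; this is white noise passed through one scalar filter. The worst case over the class is therefore at least $p/(K+1)$ times each lower bound of Theorem 3.2.

Part (a) follows from Theorem 3.2(a) and Theorem 3.3, since $\nu_x\le B^2K^4p$ and $m<L$.

For part (b), let $j=\min\{\lfloor(a+5)/4\rfloor,\kappa+1\}$. Either $a<4j-1$ or $j=\kappa+1$. Accordingly, part (a) or part (b) of Theorem 3.4 achieves every ratio below $1/j$. If $j\ge2$ and $\liminf L/N>1/j$, then Theorem 3.2(b) applies with $j-1$. It bounds the worst case below by $cN^{a+5-4j}$, which does not tend to zero because $a\ge4j-5$. ∎

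## 5. Conclusions

We determined how much dependence a linear transform in time must leave in a finite record of a reversible Gaussian time series. Giving up $m$ samples reduces the worst-case total correlation to order $m^{-3}$, and a sine crossfade followed by a Fourier transform attains the minimax constant $\pi^4/256$. For fixed memory, almost all samples can be made asymptotically independent as long as $p\ll N^3$. In higher dimensions the achievable fraction falls through $\frac12,\frac13,\dots$ until it reaches the fraction at which exact independence is possible. The best constant for an individual process, and the sharp behavior at the transition ratios $L/N=1/j$ for $2\le j\le\kappa$, remain open.
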